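\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\av}[1]{\langle #1\rangle}
\allowdisplaybreaks

\begin{document}

\title{Variance-Optimal Arm Selection Against an Adversary: Exact Minimax Regret and Competitive Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies variance maximization with $K$ arms whose rewards are arbitrary sequences in $[l,u]$. The player observes only the arm it pulls, and the variance of its rewards is compared with that of the highest-variance arm in hindsight. We determine the limiting value of this game exactly. For every $K\ge2$, the optimal competitive ratio is $1/2$ and the minimax regret is $(u-l)^2/12$. More generally, against $\rho\ge1/2$ times the best variance, the minimax regret is $(u-l)^2(2\rho-1)^2/(16\rho-4)$. We propose an algorithm called \texttt{INF-VV} that attains these values up to $\mathcal{O}(\sqrt{K/n})$, where $n$ is the horizon. The values do not change if the adversary is adaptive, if the benchmark switches arms, or if the player sees all current rewards before choosing. Under arbitrary stochastic volatility, \texttt{INF-VV} collects all of the conditional variance of any arm and half of the variance of its drift. In contrast, every policy with sublinear misallocation on all i.i.d.\ instances has competitive ratio zero, and variance minimization admits no finite ratio. We then characterize the optimal ratio for a general class of dispersion measures and show that it is $\Theta(1/\min\{K,\sqrt q\})$ for the $q$th absolute moment. Finally, we show that the ratio is exactly $1/\min\{K,d+1\}$ for all portfolios of $d$ assets at once, and exactly $1/K$ for call payoffs at all strikes at once.
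\end{abstract}

\section{Introduction and Motivation}
The holder of an option or a variance swap benefits from dispersion in returns. Khurshid, Ghatak and Abdulla~\cite{KGA} turned this preference into a multi-armed bandit (MAB) problem in which the best arm is the one with the highest variance. They studied misallocation, which counts the pulls of other arms, and best arm identification. Their analysis assumes i.i.d.\ rewards, and they leave adversarial and non-stationary environments as open directions.

For arbitrary rewards, misallocation cannot distinguish good policies from bad ones. Suppose that all arms pay zero until the last round, in which a randomly chosen arm pays one. Every policy then misallocates as often as uniform play. We therefore score a policy by the variance of the rewards that it collects, as is standard in mean-variance bandits~\cite{SLM,VZ}.

This criterion is not a sum over rounds. Whether a high reward adds to the variance depends on where the later rewards fall, so the player must act before it knows which rewards it wants. In this paper, we determine exactly what this uncertainty costs and give a simple algorithm that pays no more.

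\subsection{Related work}
\subsubsection{Literature in bandit setting}
For stochastic rewards, \cite{SLM,VZ} analyze the mean-variance of the collected rewards, \cite{AD} treats concave functions of the average outcome, and \cite{Chang} proves asymptotic optimality of Thompson sampling for continuous risk criteria. In recent work on variance-aware non-stationary bandits~\cite{Zhang}, the variance controls the difficulty of the problem, while the objective remains the mean.

For adversarial rewards, \cite{EKW} shows that vanishing regret is impossible for the Sharpe ratio and for a risk-averse mean-variance criterion, and \cite{MTY} shows the same under sample-path constraints. The closest work to ours is~\cite{MPS}. It proves that the best target in hindsight is unattainable for vector rewards, with the absolute value of an average as one example, and constructs relaxed targets that are attainable. The authors of~\cite{Jenatton} bound the regret for non-additive penalties in terms of the drift of the benchmark. Competitive ratios are used for adversarial bandits with knapsacks in~\cite{ISSS}. These works do not give the value of the variance game.

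We borrow several ideas. Our two-phase adversary is of the kind used in \cite{EKW,MTY,MPS}. Combining a scalar learner with an online dual variable follows \cite{AD,Jenatton,ISSS}, and a vanishing shrinkage of that variable appears in~\cite{MJY}. Section~\ref{sec:disp} uses Blackwell's approachability argument~\cite{Blackwell}.

\subsubsection{Literature in finance}
Realized variance is traded through variance swaps~\cite{CW}, and conditional variance is known to change over time~\cite{Engle}. A mean-preserving spread raises every convex payoff~\cite{RS}, which is the reason given in~\cite{KGA} for using variance as a proxy for the value of a call. Section~\ref{sec:case} compares the cost of competing for this proxy with the cost of competing for all call payoffs.

\subsection{Contributions and Organization}
\begin{enumerate}
\item {\bf Algorithm and exact optimality:} First, we propose \texttt{INF-VV} and prove matching upper and lower bounds against every multiple $\rho\ge1/2$ of the best variance. This also gives the largest variance that can be guaranteed when the best arm has variance at least $v$. These results are in Section~\ref{sec:adv}.
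\item {\bf Non-stationary rewards:} Next, we cover adaptive adversaries, switching benchmarks and stochastic volatility. We also show that misallocation-optimal policies, and all policies for minimizing variance, can be forced to the largest possible regret. These results are in Section~\ref{sec:ns}.\\
{\bf Key novelty in 1) and 2):} To the best of our knowledge, these are the first exact minimax values for variance in adversarial bandits. The upper bounds all follow from one pathwise inequality for an average that is local in time and shrunk by a constant factor.
\item {\bf Other dispersion measures:} We show that the optimal ratio of a dispersion measure equals the value of a static problem about mixtures. It never exceeds $1/2$, so variance is among the easiest such measures. These results are in Section~\ref{sec:disp}.
\item {\bf Financial case study:} Finally, Section~\ref{sec:case} gives the exact ratios for all portfolios and for all call strikes.
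\end{enumerate}

\section{Problem formulation for adversarial rewards}
\label{sec:adv}
Consider $K\ge2$ arms and a horizon $n$. An adversary fixes rewards $x_{i,t}\in[-1,1]$ in advance. At time $t$, the player pulls an arm $I_t$, possibly at random, and observes only $y_t=x_{I_t,t}$. For rewards in $[l,u]$, all variances and regrets below are multiplied by $(u-l)^2/4$. A policy may depend on $n$, and we call it horizon-free if it does not.

\subsection{Preliminaries for upper bound}
For a sequence $z=(z_1,\dots,z_n)$, write
\[
\av{z}=\frac1n\sum_{t=1}^n z_t,\qquad V(z)=\av{z^2}-\av{z}^2 .
\]
Let $x_i$ be the reward sequence of arm $i$, and let $V_*=\max_iV(x_i)$.

\begin{definition}
The minimax $\rho$-regret is
\[
\mathcal{R}_n(\rho)=\inf_\pi\sup_x\big(\rho V_*-\E[V(y)]\big).
\]
The minimax regret is $\mathcal{R}_n(1)$. The optimal competitive ratio is the largest $\rho$ for which $\limsup_n\mathcal{R}_n(\rho)\le0$.
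\end{definition}

\begin{definition}
The guaranteed variance at level $v$ is
\[
\Psi_n(v)=\sup_\pi\inf_{x:\,V_*\ge v}\E[V(y)].
\]
\end{definition}

We use the following result for ordinary bandits.

\begin{lemma}[{\cite[Theorem 1]{ZS}}]
\label{le:inf}
Let the losses lie in $[0,1]$. They may be random and may depend on the past. The expected total loss of the horizon-free algorithm \texttt{Tsallis-INF} exceeds that of any fixed arm by at most $4\sqrt{Kn}+1$. Suppose also that, in every round, the conditional expected loss of each arm $i\neq*$ exceeds that of arm $*$ by at least $\Delta_i>0$. Then the excess is $\mathcal{O}(\sum_{i\ne*}\log n/\Delta_i)$.
\end{lemma}

\subsection{\texttt{INF-VV} Algorithm}
Algorithm~\ref{alg:inf} keeps an average $m_t$ of its own rewards and favors arms whose rewards are far from $\kappa m_t$. The step size is $1/\sqrt t$, so $m_t$ follows the recent rewards and is not the running mean. With $\kappa=1$, the algorithm maximizes variance locally in time. A smaller $\kappa$ favors the ends of the range, which protects against later movements of the mean.

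\begin{algorithm}[tb]
\caption{\texttt{INF-VV}}
\label{alg:inf}
\textbf{Input}: $K$, $\kappa\in[1/2,1]$\\
\textbf{Initialize}: $m_1=0$
\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE Pull the arm chosen by \texttt{Tsallis-INF} and observe $y_t$.
\STATE Give \texttt{Tsallis-INF} the loss $1-(y_t-\kappa m_t)^2/4$.
\STATE Set $m_{t+1}=m_t+(y_t-m_t)/\sqrt t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Upper bound on regret of \texttt{INF-VV}}
For any sequence $x\in[-1,1]^n$, define
\[
D(x)=\av{(x-\kappa m)^2-(y-\kappa m)^2}.
\]
Since $|m_t|\le1$, the losses lie in $[0,1]$, and Lemma~\ref{le:inf} gives
\begin{equation}
\E[D(x_i)]\le20\sqrt{K/n}\quad\text{for every arm } i. \label{eq:D}
\end{equation}
The next lemma converts this additive guarantee into a relation between the first two moments of $x$ and $y$.

\begin{lemma}
\label{le:path}
On every sample path and for every $x\in[-1,1]^n$,
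\[
\frac\kappa2\big(2\av y-\av x\big)^2\le\av{y^2}-\Big(1-\frac\kappa2\Big)\av{x^2}+D(x)+\frac{24\kappa}{\sqrt n}.
\]
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:path}.
\end{IEEEproof}

For $\rho\ge1/2$, let
\[
\Omega(\rho)=\frac{(2\rho-1)^2}{4\rho-1},\qquad a=\frac{2\rho}{4\rho-1}\in\Big(\frac12,1\Big].
\]

\begin{theorem}
\label{th:upper}
Let $\rho\ge1/2$ and $\max\{\frac12,\frac1{2\rho}\}\le\kappa\le a$. (The choice $\kappa=a$ is always allowed.) On every sample path and for every $x\in[-1,1]^n$,
\begin{equation}
V(y)\ge\rho V(x)-\Omega(\rho)-\frac a\kappa D(x)-\frac{24}{\sqrt n}. \label{eq:main}
\end{equation}
Consequently, \texttt{INF-VV} satisfies
\[
\E[V(y)]\ge\rho V_*-\Omega(\rho)-60\sqrt{K/n}.
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

\subsection{Lower bound on regret}
The adversary first offers a choice between $+1$ and $-1$. It then sets all arms to one of these two values for the remaining rounds.

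\begin{theorem}
\label{th:lower}
Let $F=k/n$ with $k\in\{0,\dots,n\}$. For every policy, there is an instance with rewards in $\{-1,1\}$ such that
\[
V_*=4F(1-F)\quad\text{and}\quad\E[V(y)]\le2F-F^2 .
\]
This holds even if the player sees all $K$ current rewards before each pull.
\end{theorem}
\begin{IEEEproof}
For $t\le k$, arm $1$ pays $1$ and the other arms pay $-1$. Afterwards, all arms pay the same uniformly random sign $\xi$. For either sign, $V_*=4F(1-F)$. The sum $Y$ of the first $k$ collected rewards is independent of $\xi$, so
\[
\E[V(y)]=1-\E\big[(Y/n+(1-F)\xi)^2\big]\le1-(1-F)^2 .
\]
The bound therefore holds for one of the two signs.
\end{IEEEproof}

Together, the two theorems give the value of the game.

\begin{corollary}
\label{co:value}
For all $K\ge2$, $n\ge1$ and $\rho\ge1/2$,
\[
\Omega(\rho)-\rho/n^2\le\mathcal{R}_n(\rho)\le\Omega(\rho)+60\sqrt{K/n}.
\]
In particular, the optimal competitive ratio is $1/2$, and the minimax regret on $[l,u]$ tends to $(u-l)^2/12$. Moreover, for $v\in[0,1)$,
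\[
\lim_{n\to\infty}\Psi_n(v)=\Psi(v):=1-\Big(\frac{1+\sqrt{1-v}}{2}\Big)^2 .
\]
\end{corollary}
\begin{IEEEproof}
See Appendix~\ref{app:value}.
\end{IEEEproof}

The curve $\Psi$ has a simple reading for rewards in $[0,1]$. If some arm is promised to vary as much as a coin of bias $F<1/2$, the player can secure the variance of a coin of bias $F/2$, and no more.

The proofs of Lemma~\ref{le:path} and Theorem~\ref{th:upper} use only properties of inner products. Hence, Corollary~\ref{co:value} also holds for rewards in the unit ball of any Hilbert space, with $V(z)=\av{\|z\|^2}-\|\av z\|^2$.

The single choice $\kappa=1/2$ is optimal for all $\rho\ge1$. However, no horizon-free policy is optimal for every $\rho$.

\begin{proposition}
\label{pr:tradeoff}
Suppose that a horizon-free policy attains competitive ratio $1/2$. Then, for every $\rho>1/2$, its worst-case $\rho$-regret is at least $\Omega(\rho)+F^3/2-o(1)$, where $F=\frac{2\rho-1}{4\rho-1}$.
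\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:tradeoff}.
\end{IEEEproof}

\section{Non-stationary rewards and misallocation}
\label{sec:ns}
\subsection{Adaptive adversaries and switching benchmarks}
Let $V_*^S$ be the largest variance of a reward sequence obtained by changing arms at most $S\ge1$ times.

\begin{corollary}
\label{co:switch}
For every $\rho\ge1/2$, there is a policy such that, even if the rewards depend on the past pulls,
\[
\E[\rho V_*^S-V(y)]\le\Omega(\rho)+\mathcal{O}\Big(\sqrt{KS\log(Kn)/n}\Big).
\]
\end{corollary}
\begin{IEEEproof}
Replace \texttt{Tsallis-INF} by \texttt{Exp3-SIX}. Integrating the high-probability bound in~\cite{Neu} shows that, against an adaptive adversary, its expected regret to the best sequence with $S$ switches is $\mathcal{O}(\sqrt{KSn\log(Kn)})$. Inequality~\eqref{eq:main} holds for all $x$ at once and does not depend on how the arms are chosen. Apply it to the sequence attaining $V_*^S$.
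\end{IEEEproof}

By Theorem~\ref{th:lower}, the value is thus still $\Omega(\rho)$ whenever $KS\log(Kn)=o(n)$.

\subsection{Stochastic volatility}
Now let the reward vector at time $t$ be drawn from a law that may depend on the whole past, independently of the player's randomization at time $t$. Let $\mu_{i,t}$ and $\sigma_{i,t}^2$ be the conditional mean and variance of arm $i$.

\begin{theorem}
\label{th:stoch}
\texttt{INF-VV} with $\kappa=1$ has the following properties.
\begin{enumerate}
\item For every arm $i$,
\[
\E[V(y)]\ge\E\big[\av{\sigma_i^2}+\tfrac12V(\mu_i)\big]-40\sqrt{K/n}.
\]
\item For i.i.d.\ rewards, $\E[V(y)]$ is within $40\sqrt{K/n}$ of the best value achieved by any policy that knows the distributions.
\item Suppose that all arms have the same conditional mean in each round, and that $\sigma_{*,t}^2-\sigma_{i,t}^2\ge\delta_i>0$ for all $t$ and $i\ne*$. Then the expected number of pulls of arms other than $*$ is $\mathcal{O}\big(\delta_{\min}^{-1}\sum_{i\ne*}\log n/\delta_i\big)$.
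\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:stoch}.
\end{IEEEproof}

Thus, changes in volatility cost nothing in the limit. The factor $1/2$ applies only to the part of the variance that comes from movements of the mean, and Corollary~\ref{co:value} shows that it cannot be improved.

\subsection{Two impossibility results}
Since $V\le1$, no policy has regret above $1$. The next result gives two settings in which this worst value is reached.

\begin{proposition}
\label{pr:neg}
\leavevmode
\begin{enumerate}
\item Suppose that a policy has misallocation $o(n)$ on every i.i.d.\ instance with a unique highest-variance arm. Then its worst-case $\rho$-regret tends to $\rho$ for every $\rho>0$.
\item Against any policy, an adaptive adversary can force $V(y)\ge1-1/n^2$ while $\min_iV(x_i)=0$. For even $n$, an adversary that fixes the rewards in advance can force $\E[V(y)]\ge1/2$ while $\min_iV(x_i)=0$.
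\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:neg}.
\end{IEEEproof}

Part 1 applies to \texttt{UCB-VV}~\cite{KGA}, and it explains the common-mean condition in Theorem~\ref{th:stoch}. Part 2 shows that the symmetry between the highest and the lowest variance, noted in~\cite{KGA} for i.i.d.\ rewards, fails against an adversary.

\section{General dispersion measures}
\label{sec:disp}
In this section, rewards lie in a compact metric space $\mathcal{X}$. A policy is $\rho$-competitive for a family $\mathcal{F}$ of criteria if
\[
\limsup_{n\to\infty}\,\sup_x\,\E\Big[\max_i\sup_{f\in\mathcal{F}}\big(\rho f(x_i)-f(y)\big)\Big]\le0 .
\]
Let $\mathcal{C}$ be a compact metric space and let $\ell:\mathcal{X}\times\mathcal{C}\to[0,1]$ be continuous. For a distribution $\nu$ on $\mathcal{X}$, write $\nu\ell_c=\int\ell(x,c)\,\nu(dx)$. For a probability vector $p$, write $\nu_p=\sum_kp_k\nu_k$.

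\begin{definition}
The mixture ratio $\varrho_K(\ell)$ is the largest $\rho\le1$ such that, for all distributions $\nu_1,\dots,\nu_K$, some $p$ satisfies
\[
\nu_p\ell_c\ge\rho\,\nu_i\ell_c\quad\text{for all } i \text{ and } c .
\]
\end{definition}
The largest value exists because the simplex is compact. The uniform mixture gives $\varrho_K(\ell)\ge1/K$.

\begin{lemma}
\label{le:dom}
Under bandit feedback, some policy is $\varrho_K(\ell)$-competitive for the family $\{z\mapsto\av{\ell(z,c)}:c\in\mathcal{C}\}$.
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:dom}.
\end{IEEEproof}

We call $f(z)=\min_c\av{\ell(z,c)}$ a dispersion measure if $\mathcal{C}=\mathcal{X}$ has at least two points and $\ell(x,c)=0$ exactly when $x=c$. Up to scale, examples are the variance and the mean absolute deviation about the median.

\begin{theorem}
\label{th:disp}
The optimal competitive ratio of a dispersion measure equals $\varrho_K(\ell)$, and it is at most $1/2$.
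\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:disp}.
\end{IEEEproof}

The ratio decreases as the measure gives more weight to the tails.

\begin{theorem}
\label{th:moment}
For $q\ge1$ and rewards in $[-1,1]$, the optimal competitive ratio of $\min_c\av{|z-c|^q}$ is $\Theta(1/\min\{K,\sqrt q\})$, with absolute constants.
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:moment}.
\end{IEEEproof}

\section{Case study: portfolios and call options}
\label{sec:case}
Suppose that the contract is chosen only after the player has acted. We consider two such settings. In the first, each pull yields the returns of $d$ assets, and the contract pays the variance of some portfolio $w$. Competing for all $w$ amounts to dominating the covariance matrix of every arm. In the second, each reward is passed through a call payoff with some strike $c$.

\begin{theorem}
\label{th:case}
\leavevmode
\begin{enumerate}
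\item For rewards in the unit ball of $\mathbb{R}^d$, the optimal ratio for the family $\{V(w^\top z):\|w\|=1\}$ is $1/\min\{K,d+1\}$.
\item For rewards in $[0,1]$, the optimal ratio for the family $\{\av{(z-c)_+}:c\in[0,1]\}$ is $1/K$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:case}.
\end{IEEEproof}

For all strikes at once, no policy has a better ratio than uniform play. For the variance proxy of~\cite{KGA}, the ratio does not deteriorate with the number of arms.

\section{Future work}
Three questions remain open. First, \texttt{INF-VV} attains $\Psi(v)$ with $\kappa$ chosen according to $v$. Proposition~\ref{pr:tradeoff} rules out one horizon-free policy for the whole curve, but we do not know whether one exists when $n$ is known. Second, we have determined the limit of $\mathcal{R}_n(\rho)$ but not its exact rate of convergence. Third, for variance minimization with rewards fixed in advance, our bounds only place the limiting regret between $1/2$ and $1$.

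\section{Appendices}
In the lower bounds we sometimes draw the reward table at random. Some realization of the table then has at least the average regret.

\subsection{Proof of Lemma~\ref{le:path}}
\label{app:path}
Let $z=2\av y-\av x$, so that $|z|\le3$, and let $\eta_t=1/\sqrt t$. As in the analysis of online gradient descent~\cite{Zinkevich}, the update of $m_t$ gives
\begin{multline*}
(m_t-y_t)(m_t-z)\\=\frac{(m_t-z)^2-(m_{t+1}-z)^2}{2\eta_t}+\frac{\eta_t}{2}(m_t-y_t)^2 .
\end{multline*}
We have $(m_t-z)^2\le16$, and $1/\eta_t$ increases to $\sqrt n$. Summation by parts bounds the sum of the first terms by $8\sqrt n$. The second terms sum to at most $2\sum_t\eta_t\le4\sqrt n$. Hence
\begin{equation}
\av{(m-y)(m-z)}\le12/\sqrt n. \label{eq:ogd}
\end{equation}
Expanding the squares in $D(x)$ gives
\[
\av{y^2}-\Big(1-\frac\kappa2\Big)\av{x^2}+D(x)=\kappa\Big\langle2m(y-x)+\frac{x^2}2\Big\rangle .
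\]
In every round, we have the identity
\begin{multline*}
2m(y-x)+\frac{x^2}{2}=\frac12(2m-x-z)^2\\-2(m-y)(m-z)+z(2y-x)-\frac{z^2}{2}.
\end{multline*}
On the right, the first term is nonnegative. By~\eqref{eq:ogd}, the second has average at least $-24/\sqrt n$. The last two together have average $z^2/2$. Multiplying by $\kappa$ proves the lemma.

\subsection{Proof of Theorem~\ref{th:upper}}
\label{app:upper}
Let $z=2\av y-\av x$ and $b=1/(4\rho-1)$. Then $1+b=2a$, $a/(2b)=\rho$ and $\rho+a/2=2\rho a$. By the Cauchy--Schwarz inequality,
\[
4\av y^2=(z+\av x)^2\le(1+b)\big(z^2+\av x^2/b\big),
\]
so $\av y^2-\rho\av x^2\le az^2/2$. We bound $az^2/2$ by $a/\kappa$ times the inequality of Lemma~\ref{le:path}. This yields
\begin{multline*}
\rho V(x)-V(y)\le\Big(\frac a\kappa-1\Big)\av{y^2}+a\Big(2\rho-\frac1\kappa\Big)\av{x^2}\\+\frac a\kappa D(x)+\frac{24a}{\sqrt n}.
\end{multline*}
The coefficients of $\av{y^2}$ and $\av{x^2}$ are nonnegative by the choice of $\kappa$, and their sum is $2\rho a-1=\Omega(\rho)$. Since $\av{y^2}$, $\av{x^2}$ and $a$ are at most $1$, we obtain~\eqref{eq:main}.

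The best arm is determined by the reward table, so~\eqref{eq:D} applies to it. As $a/\kappa\le2$ and $K\ge2$, the expected error is at most $40\sqrt{K/n}+24/\sqrt n\le60\sqrt{K/n}$.

\subsection{Proof of Corollary~\ref{co:value}}
\label{app:value}
Let $F_\rho=(2\rho-1)/(4\rho-1)$. Completing the square gives
\begin{equation}
4\rho F(1-F)-(2F-F^2)=\Omega(\rho)-(4\rho-1)(F-F_\rho)^2. \label{eq:sq}
\end{equation}
Theorem~\ref{th:lower}, with $k$ the integer nearest to $nF_\rho$, gives the lower bound on $\mathcal{R}_n(\rho)$. Theorem~\ref{th:upper} gives the upper bound. Also, $\Omega(1/2)=0$, $\Omega(\rho)>0$ for $\rho>1/2$, and $\Omega(1)=1/3$.

Next, write $v=4F(1-F)$ with $F\in[0,1/2)$, so that $\Psi(v)=2F-F^2$. Choose $\rho$ with $F_\rho=F$. By~\eqref{eq:sq}, $\rho v-\Omega(\rho)=\Psi(v)$, so Theorem~\ref{th:upper} gives $\Psi_n(v)\ge\Psi(v)-60\sqrt{K/n}$. For large $n$, we have $k=\lceil nF\rceil\le n/2$. The instance of Theorem~\ref{th:lower} then has $V_*\ge v$, and it gives $\Psi_n(v)\le\Psi(v)+2/n$.

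\subsection{Proof of Proposition~\ref{pr:tradeoff}}
\label{app:tradeoff}
Let $\epsilon=F/2$, $\alpha=-1+2\epsilon$ and $h=1-\alpha$. For the first $T$ rounds, arm $1$ pays $1$ and the other arms pay $\alpha$. Let $p_T$ be the expected fraction of these rounds in which arm $1$ is pulled. It does not depend on the horizon.

Fix an integer $M\ge2$, take $n=MT$, and let all arms pay $\alpha$ after time $T$. Then
\[
V_*=\frac{h^2}{M}\Big(1-\frac1M\Big),\quad\E[V(y)]\le\E\av{(y-\alpha)^2}=\frac{h^2p_T}{M}.
\]
Ratio $1/2$ forces $\liminf_Tp_T\ge(1-1/M)/2$ for every $M$. Letting all arms pay $1$ instead gives the same bound for $1-p_T$. Hence $p_T\to1/2$.

Now take $T=\lfloor Fn\rfloor$ and let all arms pay $-1$ after time $T$. Then $V(x_1)\to4F(1-F)$. By Jensen's inequality, $\E[V(y)]\le\E\av{y^2}-(\E\av y)^2$, which tends to
\begin{multline*}
1-2F\epsilon(1-\epsilon)-(1-F-F\epsilon)^2\\=2F-F^2-2F^2\epsilon+(2F-F^2)\epsilon^2 .
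\end{multline*}
This is at most $2F-F^2-F^3/2$, and the claim follows from~\eqref{eq:sq}.

\subsection{Proof of Theorem~\ref{th:stoch}}
\label{app:stoch}
\textbf{Part 1:} Since $m_t$ is determined by the past,
\[
\E[D(x_i)]=\E[D(\mu_i)]+\E\av{\sigma_i^2}.
\]
Apply~\eqref{eq:main} to the sequence $\mu_i$ with $\rho=1/2$ and $a=\kappa=1$. Then take expectations and use~\eqref{eq:D}.

\textbf{Part 2:} Let $\nu_p$ be a mixture of the arm distributions, with mean $\mu$ and variance $\sigma_p^2$. Regarding $\mu$ as a constant sequence, we have
\[
\sum_ip_i\E[D(x_i)]=\E[D(\mu)]+\sigma_p^2 .
\]
As in Part 1, $\E[V(y)]\ge\sigma_p^2-40\sqrt{K/n}$ for every $p$. Conversely, a policy with expected pull frequencies $p$ has $\E[V(y)]\le\E\av{y^2}-(\E\av y)^2=\sigma_p^2$.

\textbf{Part 3:} The conditional expected loss of arm $i$ is
\[
1-\big(\sigma_{i,t}^2+(\mu_{i,t}-m_t)^2\big)/4 .
\]
The means are common, so Lemma~\ref{le:inf} applies with $\Delta_i=\delta_i/4$. Each pull of an arm other than $*$ adds at least $\delta_{\min}/4$ to the expected excess loss, which gives the bound.

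\subsection{Proof of Proposition~\ref{pr:neg}}
\label{app:neg}
\textbf{Part 1:} Consider the i.i.d.\ instance in which arm $1$ is uniform on $\{-1,-1+\epsilon\}$ and the other arms always pay $1$. The policy pulls the other arms $o(n)$ times in expectation. Change this instance so that all arms pay $-1$ after time $n/2$. Play up to that time is unaffected, so
\[
\E[V(y)]\le\E\av{(y+1)^2}\le\epsilon^2+o(1).
\]
On the other hand, $V(x_2)\to1$. Now let $\epsilon\to0$.

\textbf{Part 2:} Let $Y_t=y_1+\dots+y_t$. Arm $1$ pays $1$ and the others pay $-1$ up to the first time $\tau$ with $|Y_\tau|+\tau\ge n$. Afterwards, all arms pay $-\operatorname{sign}(Y_\tau)$, so one arm is constant throughout. Since $|Y_t|+t$ grows by $0$ or $2$ in each round, $|Y_\tau|\in\{n-\tau,n-\tau+1\}$. Thus $|Y_n|\le1$ and $V(y)\ge1-1/n^2$.

For rewards fixed in advance, use the instance in the proof of Theorem~\ref{th:lower} with $F=1/2$. One arm is constant, and $\E[V(y)]=3/4-\E[(Y/n)^2]\ge1/2$.

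\subsection{Proof of Lemma~\ref{le:dom}}
\label{app:dom}
Let $\rho=\varrho_K(\ell)$ and $\epsilon>0$. By uniform continuity, there is a set $\mathcal{C}_0$ of $M<\infty$ points such that every $\ell(\cdot,c)$ is uniformly within $\epsilon$ of some $\ell(\cdot,c')$ with $c'\in\mathcal{C}_0$.

\textbf{Step 1: One round.} For $j=(i,c)$ with $c\in\mathcal{C}_0$, and for $x\in\mathcal{X}^K$, let
\[
b_j(p,x)=\rho\,\ell(x_i,c)-\sum_kp_k\ell(x_k,c).
\]
By the definition of $\rho$, for every law of $x$ there is a $p$ with $\E[b_j(p,x)]\le0$ for all $j$. By the minimax theorem, for every nonnegative vector $w$ there is then a $p(w)$ such that
\begin{equation}
\sum_jw_jb_j(p(w),x)\le0\quad\text{for all }x\in\mathcal{X}^K. \label{eq:bw}
\end{equation}

\textbf{Step 2: The policy.} Let $\gamma=n^{-1/3}$ and $Z_0=0$. At time $t$, set $p_t=p((Z_{t-1})_+)$, where the positive part is taken coordinatewise. With probability $\gamma$, explore by pulling a uniformly random arm. Otherwise, draw the arm from $p_t$. Set $Z_t=Z_{t-1}+\hat b_t$, where $\hat b_t=0$ except in exploration rounds, in which
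\[
\hat b_{t,(i,c)}=\frac K\gamma\big(\rho\,\mathbb{I}\{I_t=i\}-p_{t,I_t}\big)\ell(y_t,c).
\]

\textbf{Step 3: Analysis.} The conditional mean of $\hat b_t$ is $b(p_t,x_{\cdot,t})$, and $\E\|\hat b_t\|^2\le B:=K^3M/\gamma$. We have $\|(Z_t)_+\|\le\|(Z_{t-1})_++\hat b_t\|$. After squaring, the cross term has nonpositive mean by~\eqref{eq:bw}. Hence $\E\|(Z_n)_+\|^2\le nB$.

Let $e_{t,(i,c)}=\rho\,\ell(x_{i,t},c)-\ell(y_t,c)$. Each coordinate of $e_t-\hat b_t$ has conditional mean at most $\gamma$, and $\E\|e_t-\hat b_t\|^2\le4B$. The martingale part of $\sum_t(e_t-\hat b_t)$ thus has expected norm at most $2\sqrt{nB}$. Therefore
\[
\E\big[\max_j\av{e_j}\big]\le\gamma+3\sqrt{B/n}=\big(1+3\sqrt{K^3M}\big)n^{-1/3}.
\]
Passing from $\mathcal{C}_0$ to $\mathcal{C}$ adds at most $2\epsilon$. Letting $\epsilon$ tend to zero slowly with $n$ completes the proof.

\subsection{Proof of Theorem~\ref{th:disp}}
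\label{app:disp}
If $c$ attains the minimum in $f(y)$, then
\[
\rho f(x_i)-f(y)\le\rho\av{\ell(x_i,c)}-\av{\ell(y,c)}.
\]
So Lemma~\ref{le:dom} gives a policy with ratio $\varrho_K(\ell)$. If the $\nu_i$ are point masses at two distinct points, taking $c$ to be either point forces weight at least $\rho$ on the other. Hence $\varrho_K(\ell)\le1/2$.

For the converse, let $\varrho_K(\ell)<\rho\le1$. By the definition and by compactness, there are $\nu_1,\dots,\nu_K$ and $\epsilon>0$ such that
\begin{equation}
\max_{i,c}\,(\rho\,\nu_i\ell_c-\nu_p\ell_c)\ge2\epsilon\quad\text{for every }p. \label{eq:sep}
\end{equation}
Choose $\delta>0$ such that $|\ell(x,c)-\ell(x,c')|\le\epsilon$ for all $x$ whenever $c$ and $c'$ are at distance less than $\delta$. Choose $\omega\in(0,1]$ such that $\ell(c,c')\ge\omega$ for all other pairs. Let $k=\lfloor\omega n/2\rfloor$ and $F=k/n$.

For $t\le k$, draw the rewards of each arm $i$ independently from $\nu_i$. Let $p$ be the expected pull frequencies of the policy in these rounds, and let $(i,c)$ attain the maximum in~\eqref{eq:sep}. After time $k$, let all arms pay $c$. Then
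\[
\E[f(y)]\le\E\av{\ell(y,c)}=F\,\nu_p\ell_c .
\]
For every $c'$, we have
\[
\av{\ell(x_i,c')}\ge\frac1n\sum_{t\le k}\ell(x_{i,t},c)-F\epsilon .
\]
When $c'$ is at distance less than $\delta$ from $c$, this follows from the choice of $\delta$. Otherwise, the left side is at least $(1-F)\omega\ge F$, while the right side is at most $F$. Thus $\E[f(x_i)]\ge F(\nu_i\ell_c-\epsilon)$. The $\rho$-regret is at least $F\epsilon$, which does not vanish.

\subsection{Proof of Theorem~\ref{th:moment}}
\label{app:moment}
By Theorem~\ref{th:disp}, it suffices to estimate $\varrho_K$ for $\ell(x,c)=|x-c|^q$. Scaling $\ell$ or the reward interval does not change it.

\textbf{Lower bound on $\varrho_K$:} The seminorm
\[
N_i(v)=\Big(\int|v_1x+v_2|^q\,\nu_i(dx)\Big)^{1/q}
\]
is the support function of a symmetric compact convex set $B_i\subset\mathbb{R}^2$. The convex hull $B$ of these sets has support function $N=\max_iN_i$. If $B$ is a segment, some $B_i$ equals $B$, and that arm alone suffices.

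Otherwise, by John's theorem, after a linear change of coordinates $B$ lies in the unit disc and contains the centered disc of radius $1/\sqrt2$. For $J\ge3$, every convex body in the unit disc contains a polygon with at most $J$ vertices within Hausdorff distance $C/J^2$ of it, where $C$ is absolute~\cite{BI}. For a suitable $J=\mathcal{O}(\sqrt q)$, this polygon has support function at least $(1-\frac1{2q})N$.

Each vertex is a convex combination of three points of $\bigcup_iB_i$. So there is a set $\mathcal{A}$ of at most $3J$ arms with
\[
\max_{i\in\mathcal{A}}N_i^q\ge\Big(1-\frac1{2q}\Big)^qN^q\ge\frac12N^q .
\]
Taking $v=(1,-c)$ in the original coordinates shows that the uniform mixture on $\mathcal{A}$ has ratio at least $1/(6J)$. We also have $\varrho_K\ge1/K$.

\textbf{Upper bound on $\varrho_K$:} We work on $[-4,4]$. Let $J=\min\{K,1+\lfloor\pi\sqrt q/12\rfloor\}$. For $j\le J$, let $\theta_j=\pi/12+(j-1)/\sqrt q$, which is at most $\pi/6$. Let $\nu_j$ put mass $\sin^q\theta_j$ at $-\cot\theta_j$ and the rest at $0$. Any further arms copy $\nu_1$.

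For $c_j=\tan\theta_j$, we have
\[
\cos^q\theta_j\cdot\nu_k\ell_{c_j}=\cos^q(\theta_j-\theta_k)+(1-\sin^q\theta_k)\sin^q\theta_j .
\]
This is at least $1$ when $k=j$. It is always at most $e^{-(j-k)^2/2}+2^{-q}$, because $\cos\theta\le e^{-\theta^2/2}$ for $|\theta|\le\pi/2$. A mixture with ratio $\rho$ must therefore satisfy
\[
\rho\le\sum_kp_ke^{-(j-k)^2/2}+2^{-q}\quad\text{for all } j\le J .
\]
Summing over $j$ gives $J\rho\le3+J2^{-q}\le4$.

\subsection{Proof of Theorem~\ref{th:case}}
\label{app:case}
\textbf{Part 1:} Let $J=\min\{K,d+1\}$ and $\ell(x,(w,c))=(w^\top x-c)^2/4$, where $\|w\|=1$ and $|c|\le1$. We use the optimal design argument of~\cite{KW}. Let $M_i$ be the second-moment matrix of $(1,x)$ under $\nu_i$. Restrict all $M_i$ to the sum of their ranges, which has dimension $r\le d+1$, and let $p$ maximize $\log\det M_p$, where $M_p=\sum_kp_kM_k$.

First-order optimality gives $\operatorname{tr}(M_p^{-1}M_i)\le r$, and hence $M_i\preceq(d+1)M_p$. Thus $\varrho_K(\ell)\ge1/J$. Lemma~\ref{le:dom}, used with $c=w^\top\av y$, gives a policy with ratio $1/J$.

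For the converse, take affinely independent points $v_1,\dots,v_J$ in the ball. For the first $k=Fn$ rounds, arm $j\le J$ pays $v_j$ and any further arms pay $v_1$. Some $v_j$ is collected at most $k/J$ times in expectation. After time $k$, let all arms pay $v_{j'}$ for some $j'\ne j$.

By affine independence, there is a unit vector $w$ for which $w^\top v_s$ takes the same value for all $s\ne j$, and $h=|w^\top(v_j-v_{j'})|>0$. Then
\[
\E[V(w^\top y)]\le Fh^2/J,\qquad V(w^\top x_j)=F(1-F)h^2 .
\]
For $\rho>1/J$ and $F$ tending to a small positive constant, the $\rho$-regret stays bounded away from zero.

\textbf{Part 2:} Ratio $1/K$ is attained by Lemma~\ref{le:dom}, and also by uniform play. For the converse, let arm $j$ pay $j/K$ with probability $\epsilon^j$ and $0$ otherwise, independently over time. Some arm $j$ has expected pull frequency at most $1/K$.

At strike $(j-1)/K$, the expected payoff of arm $k$ is $0$ for $k<j$, is $\epsilon^j/K$ for $k=j$, and is at most $\epsilon^{j+1}$ for $k>j$. The $\rho$-regret is therefore at least $(\epsilon^j/K)(\rho-1/K-K\epsilon)$. For $\rho>1/K$ and small $\epsilon$, this is bounded below by a positive constant.

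\end{document}
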